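# When Coding the Feedback Sequence Cannot Help: Exact Secrecy and Relay Capacities of Binary Symmetric Channels near the Slepian–Wolf Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secrecy scheme of Amariucai and Wei, the receiver first sends a random feedback sequence over a noisy, eavesdropped link, and the transmitter then sends her message. They observed that repetition coding of the feedback can raise their rate. We ask when no coding of the feedback can help, once the transmitter responds optimally. All channels are binary symmetric, with crossover probabilities in $(0,1/2)$, and the two feedback noises are independent. We prove that uncoded uniform feedback is optimal among all two-phase protocols up to a certain ratio of feedback to forward channel uses. This ratio lies strictly beyond the point where lossless reconciliation stops being optimal. The secrecy capacity of these protocols follows in closed form in that range. The same inequality shows that compress-and-forward achieves the capacity of the binary symmetric primitive relay channel on an interval of link rates just below Cover's critical rate, where the cut-set bound is not tight. The intervals we obtain are short, and protocols with further rounds are not covered.

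**Index Terms.** Eavesdropper channel, secrecy capacity, feedback, binary symmetric channels, primitive relay channel.

## I. Introduction

One-way secrecy coding [2], [3] needs some advantage of the legitimate receiver (Bob) over the eavesdropper (Eve). Maurer [4] showed that public discussion removes this need. Amariucai and Wei [1] implemented his idea over four binary symmetric channels (BSCs) and charged for every channel use. Bob sends a uniform feedback sequence, and the transmitter (Alice) uses her noisy copy to protect a message.

Section III of [1] shows that the overall rate sometimes improves if Bob repeats each feedback bit. This raises a question. Bob could use any code, and Alice could process the entire received block. Are there conditions under which the uncoded sequence is still exactly optimal?

The answer is easy when the forward link can carry both the message and a lossless Slepian–Wolf description of Alice's sequence. We are concerned with what happens past this point, where she must discard information.

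If the feedback is required to be i.i.d., the problem becomes one of secrecy from correlated sources, which is treated in [5]–[7]. The converses there rely on the i.i.d. assumption. Arbitrary inputs are allowed in [8], but its bounds on the key rate are shown to meet only for physically degraded channels.

The same obstacle arises in Cover's primitive relay channel [9], with Alice as the relay and Eve as the destination. Upper bounds for the binary symmetric case were developed in [12], [13]. The least link rate at which capacity saturates was found in [13], and for more general channels in [14], [15]. The work closest to ours is that of El Gamal, Gohari and Nair [15]. Their upper bound has the form of the compress-and-forward rate, except that the quantizer may also depend on the channel input [15, Remark 9]. Compress-and-forward is known to be optimal below the cut-set bound for certain relays that observe the noise [16]. For independent BSC observations of the input, we know of no earlier exact capacity below that bound.

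The results are as follows.

- For every pair of independent BSCs, we prove a sharp $n$-letter inequality that holds for all input distributions and all quantizers, provided its Lagrange multiplier is small.
- We find the secrecy capacity of two-phase protocols on a range of feedback ratios that extends past the Slepian–Wolf point. For an open set of forward channels, we also find the best overall rate in the sense of [1].
- We find the capacity of the binary symmetric primitive relay channel on an interval of link rates below the critical rate.

The coding schemes are known [6], [10], so the contribution is the converse. It uses the sum identity of [3], an auxiliary receiver as in [17], and a conditional copy as in [19]. It also trades entropy for smaller correlations, in the spirit of the measure decompositions of [18].

Section II gives the model and the main inequality. Sections III and IV contain the two applications. Section V proves the inequality from four propositions, which are established in the appendices. Section VI concludes.

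## II. The Kernel

### A. The Model and the Unscaled Rates

Logarithms are natural, $h$ is the binary entropy function, and $p*q=p+q-2pq$. The feedback channels from Bob to Alice and to Eve have crossover probabilities $\epsilon$ and $\delta$, and their noises are independent. The forward channels from Alice to Bob and to Eve are BSCs of capacities $C_{AB}$ and $C_{AE}$, independent of the feedback channels. All four crossover probabilities lie in $(0,1/2)$. Put
$$C_F=\min\{C_{AB},C_{AE}\},\qquad C_s=C_{AB}-C_F .$$

**Definition 1.** In a *two-phase protocol*, Bob first sends an $n$-sequence $X$ with an arbitrary distribution. Alice receives $Y$ and Eve receives $Z$. Alice then sends an $m$-sequence $W_A$, which is an arbitrary random function of $Y$ and an independent uniform message $S$. Bob receives $W_B$ and Eve receives $W_E$.

Let $C(\beta)$ be the supremum of $\liminf H(S)/m$ over sequences of protocols with $m\to\infty$ and $n\le\beta m$, for which Bob's error probability and $I(S;Z,W_E)/m$ tend to zero. The best *overall* rate is $C_{\rm tot}=\sup_{\beta\ge0}C(\beta)/(1+\beta)$.

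Suppose that one feedback bit is uniform, and that Alice quantizes her observation to $V$ through a BSC with crossover probability $\theta$. The quantities $I(V;X|Z)$, $I(V;Y|X)$ and $I(V;Y|Z)$ are then, respectively,
$$
\begin{aligned}
k(\theta)&=h(\theta*\epsilon*\delta)-h(\theta*\epsilon),\\
r(\theta)&=h(\theta*\epsilon)-h(\theta),\\
g(\theta)&=k(\theta)+r(\theta).
\end{aligned}\tag{1}
$$
The unscaled secrecy rate of [1] is $k(0)$.

With $t=1-2p$, the derivative of $h(\theta*p)$ in $\theta$ is $2t\operatorname{artanh}(t(1-2\theta))$, which increases with $t$. Hence $k$, $r$ and $g$ decrease strictly to zero on $[0,1/2]$. For $\varrho>0$, let $\theta(\varrho)$ solve $g(\theta)=\min\{\varrho,g(0)\}$. Finally, set
$$\lambda=\lambda(\theta)=\frac{k'(\theta)}{r'(\theta)}>0,\qquad \psi=k(\theta)-\lambda r(\theta).\tag{2}$$
As $\theta\to0$, we have $\lambda\log(1/\theta)\to|k'(0)|\in(0,\infty)$.

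### B. The Main Inequality

**Theorem 2.** For all $\epsilon,\delta\in(0,1/2)$ there is $\theta_0\in(0,1/2)$ with the following property. For every $\theta\in(0,\theta_0]$, every $n$, every distribution of the $n$-sequence $X$, and every finite-valued $U$ such that $U\to Y\to X\to Z$ is a Markov chain,
$$J(U):=I(U;X|Z)-\lambda I(U;Y|X)\le n\psi .\tag{3}$$

Equality holds for uniform $X$ and the memoryless quantizer above. The threshold $\theta_0$ depends only on $\epsilon$ and $\delta$.

## III. The First Application: Uncoded Feedback Is Optimal

**Theorem 3.** If $0<\beta\le C_F/g(\theta_0)$, the two-phase secrecy capacity is
$$C(\beta)=C_s+\beta\,k\big(\theta(C_F/\beta)\big),\tag{4}$$
and it is achieved with i.i.d. uniform feedback.

The Slepian–Wolf point is $\beta=C_F/g(0)$, which lies strictly inside this range.

*Proof.* For achievability we use the following case of the separation scheme of [6]. Suppose that Alice, Bob and Eve observe i.i.d. copies of a triple $(Y,X,Z)$, one for each use of an independent memoryless broadcast channel. For any test channel from $Y$ to $V$ and any channel input law, a secret message can be sent at every rate below both
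$$I(W_A;W_B)-I(V;Y|X)$$
and
$$[I(W_A;W_B)-I(W_A;W_E)]^++[I(V;X)-I(V;Z)]^+ .$$
Apply this to groups of symbols, with uniform inputs and rational ratios increasing to $\beta$. For every $\theta$,
$$C(\beta)\ge\min\{C_{AB}-\beta r(\theta),\;C_s+\beta k(\theta)\}.\tag{5}$$
The second term is the minimum when $\beta g(\theta)\le C_F$. This gives the rate in (4).

For the converse, note that reliability and secrecy depend only on the marginals of the forward channel, and that Eve may degrade her own output. We may therefore assume that $W_E$ is a physically degraded version of $W_B$, through an overall BSC of capacity $C_F$. Given $X$, Bob's private randomness is independent of everything else, so Fano's inequality gives $H(S|X,W_B)=o(m)$.

The variable $U=(S,W_B)$ satisfies the Markov condition of Theorem 2. By secrecy,
$$
\begin{aligned}
H(S)&\le I(S;W_B|Z,W_E)+I(S;X|Z,W_B)+o(m)\\
&\le mC_s+I(U;X|Z)+o(m),
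\end{aligned}\tag{6}
$$
where we used $I(S;W_B|Z,W_E)\le I(W_A;W_B|W_E)\le mC_s$. Since $S$ is independent of $(X,Y)$,
$$mC_{AB}\ge I(S,Y;W_B|X)=H(S)+I(U;Y|X)-o(m).\tag{7}$$
Theorem 2 with constant $U$ shows that $\psi\ge0$. Combining (3), (6) and (7), we get for all $\beta$ and all $\theta\in(0,\theta_0]$
$$(1+\lambda)C(\beta)\le C_s+\lambda C_{AB}+\beta\psi .\tag{8}$$
If $\beta g(\theta)=C_F$, the right side equals $(1+\lambda)(C_s+\beta k(\theta))$. This proves (4) for $\beta>C_F/g(0)$. For the remaining $\beta$, use (6) and $I(U;X|Z)\le I(Y;X|Z)\le nk(0)$. $\square$

**Corollary 4.** If $C_s<k(0)\le C_s+\lambda(\theta_0)C_{AB}$, then
$$C_{\rm tot}=\max_{0\le\theta\le1/2}\frac{C_{AB}\,k(\theta)+C_s\,r(\theta)}{C_F+g(\theta)}.\tag{9}$$

*Proof.* For $\theta<1/2$, the fraction is achieved by (5) with $\beta=C_F/g(\theta)$. The continuous function $\psi-C_s-\lambda C_{AB}$ of $\theta$ is positive near $0$ and negative at $\theta_0$. At a zero of this function, (8) gives
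$$\frac{C(\beta)}{1+\beta}\le\frac{\psi}{1+\lambda}\quad\text{for every }\beta .$$
By Theorem 3, equality holds at $\beta=C_F/g(\theta)$. $\square$

For each $(\epsilon,\delta)$, the hypothesis holds on a nonempty open set of forward channels. On that set, no feedback code of any length or rate improves on uncoded feedback. If instead $k(0)\le C_s$, then (6) gives $C_{\rm tot}=C_s$.

**Remark 5.** Theorem 3 needs some restriction on $\beta$. If $\epsilon<\delta$ and $\beta$ is large, Bob can send a key by wiretap coding and so achieve $C_{AB}$. This exceeds (4), because $\beta k<\beta g=C_F$.

## IV. The Second Application: Eve as the Destination of a Relay

In the binary symmetric primitive relay channel, a sender transmits $X$. A relay receives $Y$ and the destination receives $Z$, through independent BSCs with crossover probabilities $\epsilon,\delta\in(0,1/2)$. The relay has a noiseless link of rate $R_0$ to the destination. Cover's critical rate is $g(0)=h(\epsilon*\delta)$ [13]–[15].

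**Theorem 6.** If $g(\theta_0)\le R_0<g(0)$, the capacity is
$$\log2-h(\delta)+k\big(\theta(R_0)\big).\tag{10}$$
It is achieved by compress-and-forward and is strictly below the cut-set bound.

*Proof.* Compress-and-forward achieves the single-letter rate $I(X;V,Z)$ for any input law and any test channel from $Y$ to $V$ with $I(V;Y|Z)\le R_0$ [10], [11]. By (1), it achieves (10).

Conversely, let $U$ be the relay's message and let $\theta=\theta(R_0)$. Then
$$I(U;X|Z)+I(U;Y|X)=I(U;Y|Z)\le ng(\theta).$$
Adding $\lambda$ times this inequality to (3) gives $I(U;X|Z)\le nk(\theta)$. Fano's inequality and $I(X;Z)\le n(\log 2-h(\delta))$ complete the converse.

The cut-set bound has $\min\{k(0),g(\theta)\}$ in place of $k(\theta)$, and this is strictly larger. $\square$

## V. The Proof of the Main Inequality

A nearly optimal $U$ may be a bin index, which says almost nothing about any single $Y_i$. We therefore add a label $L$ that makes the individual symbols predictable. For the pair $(U,L)$ we prove (3) with a quantitative slack. We then show that this slack, together with the information gained from $L$, pays for the label.

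### A. Two Auxiliary Receivers

Binary symbols are now $\pm1$. Put $a=1-2\epsilon$, $b=1-2\delta$ and $\nu=1-2\theta\ge1/2$. The subscript ${\sim}i$ means all coordinates except $i$. The norm $\|\cdot\|$ is the $L^2$ norm, and mmse denotes minimum mean squared error.

Let $d(x\|y)$ be the divergence between two signs with means $x$ and $y$, and let $d(x)=d(x\|0)$. We repeatedly use
$$\tfrac12(x-y)^2\le d(x\|y)\le\frac{(x-y)^2}{1-y^2}.\tag{11}$$
A sign $\xi$ with prior mean $x$ and likelihood proportional to $1+y\xi$ has posterior mean $x\boxplus y:=(x+y)/(1+xy)$.

Let $\kappa=a^2(1-b^2)^2/128$. Fix $s<1$ so close to $1$ that $a':=a/s^2<1$ and that, for all small $\theta$, the number $\sigma:=s^2\nu$ satisfies
$$1-\sigma^2\le\kappa\, b^2(1-a^2)^2/8.\tag{12}$$
Factor Alice's channel memorylessly as $X_i\to M_i\to T_i\to Y_i$, where

- $M_i$ is a sign with $\mathbf E[M_i|X_i]=a'X_i$;
- $T_i=M_i$ with probability $s$, and $T_i=0$ otherwise;
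- $\mathbf E[Y_i|T_i]=sT_i$.

Given $Y$, the variable $U$ is independent of all the others. Let $P_*$ be the single-letter law of $(X,M,T,Y,Z,V)$ when $X$ is uniform and $V$ is obtained from $Y$ through a BSC$(\theta)$.

Put $O_i=(M_{<i},Z_{>i})$. The sum identity [3] states that, for any variable $N$,
$$H(M|N)-H(Z|N)=\sum_i\big[H(M_i|N,O_i)-H(Z_i|N,O_i)\big].\tag{13}$$
Let $p_i=\mathbf E[X_i|O_i]$, $q_i=\mathbf E[X_i|T_{\sim i}]$ and $Q=\sum_i\|q_i\|^2$. We may number the coordinates so that
$$\sum_i\|p_i\|^2\ge(1-s)Q.\tag{14}$$
To see this, order them by independent uniform marks in $[0,1]$. If the mark of $i$ exceeds $s$, its predecessors include a random set of density $s$. Thus the average of $\|p_i\|^2$ over the marks is at least $(1-s)\|q_i\|^2$, and some order satisfies (14).

### B. The Label

Let $\mu\in(0,1)$ be a constant to be chosen later. Among finite-valued variables generated from $(U,Y)$, let $L$ minimize
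$$\Phi(L)=\sum_i\operatorname{mmse}(Y_i|U,L)+\mu I(L;Y|M,U).\tag{15}$$
For each value of $U$, this is a constant plus the average of a continuous function of the posterior law of $Y$. A minimizer therefore exists, by Carathéodory's theorem and compactness.

Write $\bar U=(U,L)$. Let $V_i$ be a most likely value of $Y_i$ given $\bar U$, and let $\bar\vartheta_i=P(Y_i\ne V_i|\bar U)\le1/2$. Define $w_i>0$ and $\vartheta_i\in[0,1]$, as functions of $(\bar U,T_{\sim i})$, by
$$P(\bar U=u\,|\,Y_i=y,T_{\sim i})=\tfrac12w_i\big(1+(1-2\vartheta_i)V_iy\big).\tag{16}$$
The memoryless structure gives the following fact, used throughout:
$$\bar U\text{ is independent of }(X,Z,M,T_i)\text{ given }(Y_i,T_{\sim i}).\tag{17}$$

We measure the departure from $P_*$ by $Q$ and by
$$
\begin{aligned}
F&=\sum_i\|\vartheta_i-\theta\|^2, &
D_Y&=\mathbf E\log\frac{P(Y|X,\bar U)}{\prod_iP_*(Y_i|X_i,V_i)},\\
D_Z&=\sum_i\mathbf E\log\frac{P(Z_i|\bar U,O_i)}{P_*(Z_i|V_i)}, &
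D_M&=\sum_i\mathbf E\log\frac{P(M_i|\bar U,O_i)}{P_*(M_i|V_i)} .
\end{aligned}
$$
All of these are nonnegative. Also put
$$\Sigma=Q+F+D_Z+\lambda D_Y,\qquad G=I(L;X|Z,U),\qquad \mathcal E=\sum_i\operatorname{mmse}(V_i|U,O_i).$$

The positive constants $c,c'$, and those implied by $\lesssim$ and $\gtrsim$, depend only on $(\epsilon,\delta)$. In particular, they do not depend on $\mu$. Each estimate holds for all $\theta$ below a threshold depending only on $(\epsilon,\delta,\mu)$.

**Proposition 7.** $J(\bar U)\le n\psi-c(Q+D_Z)-\lambda D_Y+c'F$.

**Proposition 8.** $F+\sum_i\|\vartheta_i-\bar\vartheta_i\|^2\lesssim\mu(Q+\lambda D_Y)$.

**Proposition 9.** $\mathcal E+I(L;M|X,U)\lesssim G+\Sigma$.

**Proposition 10.** $\mu I(L;Y|M,U)\lesssim\mathcal E+\Sigma$.

*Proof of Theorem 2.* Fix $\mu$ small enough that Proposition 8 lets us absorb $(c'+1)F$ into half of the negative terms in Proposition 7. With a new constant $c$,
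$$J(\bar U)\le n\psi-c\Sigma .$$
Given $U$, we have the Markov chain $L\to Y\to M\to X$. Propositions 9 and 10 therefore give
$$I(L;Y|X,U)=I(L;M|X,U)+I(L;Y|M,U)\le\frac{c'}{\mu}(G+\Sigma).$$
Hence
$$J(U)=J(\bar U)-G+\lambda I(L;Y|X,U)\le n\psi-c\Sigma-G+\frac{c'\lambda}{\mu}(G+\Sigma).$$
Since $\lambda\to0$ as $\theta\to0$, the right side is at most $n\psi$ for all $\theta$ below a threshold depending only on $(\epsilon,\delta)$. $\square$

## VI. Conclusions

Uncoded feedback remains exactly optimal for two-phase protocols on an interval past the Slepian–Wolf point. Compress-and-forward is exactly optimal on the corresponding interval of relay link rates. Both statements hold for all crossover probabilities in $(0,1/2)$.

The proof gives a very small $\theta_0$, and the true threshold at which coding begins to help remains unknown. We also leave open whether (4) survives when Bob may adapt his feedback to Alice's earlier transmissions. The relay result places no restriction on the code.

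## Appendix A: Why the Labelled Quantizer Cannot Gain

### A. Three Local Estimates

Put $\alpha_i=\mathbf E[X_i|\bar U,O_i]-a\nu V_i$ and $\phi_i=P(V_i\ne Y_i|Y_i,T_{\sim i})$.

**Lemma 11.**

(a) If $\mathcal F$ is a subcollection of the coordinates of $(X,Z,M_{\sim i})$ that contains $X_i$, then
$$\big\|\mathbf E[M_i|\bar U,\mathcal F]-(a'X_i\boxplus\sigma V_i)\big\|\lesssim\|\vartheta_i-\theta\|.$$

(b) $\sum_i\|\alpha_i\|^2\le2D_Z/b^2$, and $D_M\le\frac\kappa2D_Z+c'F$.

(c) $\|\phi_i-\theta\|\lesssim\|\vartheta_i-\theta\|$.

*Proof.* (a) By (16), (17) and Bayes' rule,
$$\mathbf E[M_i|\bar U,X,Z,M_{\sim i},T_{\sim i}]=a'X_i\boxplus s^2(1-2\vartheta_i)V_i .$$
The denominator is at least $1-a$, so the expression is Lipschitz in $\vartheta_i$. Now condition on $(\bar U,\mathcal F)$.

(b) The first bound follows from (11). For signs $x,v$, direct computation gives
$$a'x\boxplus\sigma v=\sigma v+\gamma(x-a\nu v),\qquad \gamma=\frac{a'(1-\sigma^2)}{1-a^2\nu^2}\le\frac{1-\sigma^2}{1-a^2}.$$
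By (a), $\mathbf E[M_i|\bar U,O_i]-\sigma V_i$ equals $\gamma\alpha_i$ plus an error of norm $\lesssim\|\vartheta_i-\theta\|$. From (11) and (12),
$$D_M\le\frac{2\gamma^2}{1-\sigma^2}\sum_i\|\alpha_i\|^2+c'F\le\frac\kappa2D_Z+c'F .$$

(c) Fix $T_{\sim i}$, and write $\phi(y)$ for the value of $\phi_i$ at $Y_i=y$. Summing (16) over the values $u$ with $V_i=-y$ gives
$$\phi(y)-\theta-\theta\big(\phi(y)-\phi(-y)\big)=\sum_{u:\,V_i=-y}w_i(\vartheta_i-\theta).$$
Thus $(1-2\theta)\max_y|\phi(y)-\theta|\le\sum_uw_i|\vartheta_i-\theta|$. Both values of $Y_i$ have conditional probability at least $\epsilon$, so $w_i\le P(u|T_{\sim i})/\epsilon$. Jensen's inequality finishes the proof. $\square$

### B. Proof of Proposition 7

Since $\bar U\to M\to X\to Z$ is a Markov chain,
$$J(\bar U)=[H(M)-H(Z)]+[H(Z|\bar U)-H(M|\bar U)]-I(\bar U;M|X)-\lambda I(\bar U;Y|X).$$
By (13), nonnegativity of divergence, and Bayes' rule for $P_*$,
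$$
\begin{aligned}
H(Z|\bar U)-H(M|\bar U)&=\sum_i\mathbf E\log\frac{P_*(V_i|M_i)}{P_*(V_i|Z_i)}-D_Z+D_M,\\
I(\bar U;M|X)&\ge\sum_i\mathbf E\log\frac{P_*(V_i|M_i)}{P_*(V_i|X_i)},\\
I(\bar U;Y|X)&=\sum_i\mathbf E\log\frac{P_*(V_i|Y_i)}{P_*(V_i|X_i)}+D_Y .
\end{aligned}
$$
Define
$$\ell_i(v)=\log\frac{P_*(v|X_i)}{P_*(v|Z_i)}-\lambda\log\frac{P_*(v|Y_i)}{P_*(v|X_i)} .$$
Then
$$J(\bar U)\le\sum_i\mathbf E\ell_i(V_i)+[H(M)-H(Z)]-D_Z+D_M-\lambda D_Y.\tag{18}$$

*The first term.* If $\phi_i$ were identically $\theta$, sign symmetry would give $\mathbf E\ell_i(V_i)=\psi$ for any law of $X_i$. With $\Delta_i=\ell_i(-Y_i)-\ell_i(Y_i)$, it follows from (17) that
$$\mathbf E\ell_i(V_i)-\psi=\mathbf E\big[(\phi_i-\theta)\,\mathbf E[\Delta_i|Y_i,T_{\sim i}]\big].$$
The variable $\Delta_i$ is bounded uniformly in small $\theta$, because $\lambda\log(1/\theta)$ is bounded. The conditional mean of $X_i$ given $(Y_i,T_{\sim i})$ is $q_i\boxplus aY_i$. Hence the inner expectation is Lipschitz in $q_i$.

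At $q_i=0$ the inner expectation does not depend on $Y_i$, by symmetry, and it equals $k'(\theta)-\lambda r'(\theta)$. This follows by differentiating the three single-letter mutual informations $I(V;X)$, $I(V;Y)$ and $I(V;Z)$ in $\theta$. By (2), it is zero. Cauchy–Schwarz and Lemma 11(c) now give
$$\sum_i\mathbf E\ell_i(V_i)\le n\psi+c'\sqrt{QF}.\tag{19}$$

*The second term.* By (13), $H(M)-H(Z)=\sum_i\mathbf E[d(bp_i)-d(a'p_i)]$. Let $P^p$ be the law $P_*$ with the input mean changed to $p$, and put
$$
\begin{aligned}
\Gamma(p)&=\mathbf E^p\log\frac{P^p(Z|V)}{P_*(Z|V)}\\
&=d(bp)-d(a\nu p)+\mathbf E^p\,d\big(a\nu(p\boxplus bZ)\,\big\|\,ab\nu Z\big).
\end{aligned}
$$
Since $|(p\boxplus bZ)-bZ|\ge|p|(1-b^2)/2$, the last term is at least $4\kappa p^2$. Data processing gives $\Gamma(p)\le d(p)\le p^2$. As $a\nu\le a'$,
$$(1-\kappa)\Gamma(p)\ge d(bp)-d(a'p)+3\kappa p^2 .$$

The $i$th summand of $D_Z$ is at least $\mathbf E\log[P^{p_i}(Z_i|V_i)/P_*(Z_i|V_i)]$, by nonnegativity of divergence. This logarithm has absolute value $\lesssim|p_i|$. By (17), the law of $(V_i,Z_i)$ given $O_i$ is within total variation $\mathbf E[\,|\phi_i-\theta|\mid O_i]$ of its law under $P^{p_i}$. The summand is therefore at least
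$$\mathbf E\Gamma(p_i)-c'\|p_i\|\,\|\phi_i-\theta\| .$$
Lemma 11(c) and the arithmetic–geometric mean inequality give
$$H(M)-H(Z)\le(1-\kappa)D_Z-2\kappa\sum_i\|p_i\|^2+c'F.\tag{20}$$

Insert (14), (19), (20) and Lemma 11(b) into (18). The result is
$$J(\bar U)\le n\psi-\tfrac\kappa2D_Z-2\kappa(1-s)Q-\lambda D_Y+c'\big(F+\sqrt{QF}\big).$$
One more use of the arithmetic–geometric mean inequality proves the proposition. $\square$

### C. Proof of Proposition 8

Let $L'$ be any finite-valued variable generated from $(\bar U,Y)$. Comparing $L$ with $(L,L')$ in (15) gives
$$\sum_i\big\|\mathbf E[Y_i|\bar U,L']-\mathbf E[Y_i|\bar U]\big\|^2\le\mu I(L';Y|M,\bar U)\le\mu I(L';Y|\bar U).\tag{21}$$

First let $L'$ reveal one symbol $Y_i$ for one value of $\bar U$, and be constant otherwise. Then $4\bar\vartheta_i(1-\bar\vartheta_i)\le\mu h(\bar\vartheta_i)$. Since $h(x)\le2\sqrt{x(1-x)}$ and $\bar\vartheta_i\le1/2$,
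$$\bar\vartheta_i\le\mu\quad\text{almost surely}.\tag{22}$$

*A scalar inequality.* Let $D(x\|t)$ be the divergence between Bernoulli laws with parameters $x$ and $t$. For $0<t\le e^{-4}$,
$$(x-t)^2\le\Big(2\sqrt t+\frac{4x}{\log(1/t)}\Big)D(x\|t).\tag{23}$$
For $x\le\sqrt t$, this holds because the second derivative of $D(\cdot\|t)$ is at least $1/\sqrt t$ on $(0,\sqrt t\,]$. For $x>\sqrt t$, use $D(x\|t)\ge x\log(x/t)-x\ge\frac x4\log(1/t)$.

*What $D_Y$ controls.* Let $\Omega=\{i:T_i=0\}$. For $i\in\Omega$, we have $P(Y_i\ne V_i|\bar U,T)=\vartheta_i$. Also, (16) and $P(u|T_{\sim i})\le w_i$ imply
$$P(i\in\Omega\,|\,\bar U,T_{\sim i})\ge(1-s)/2.\tag{24}$$

Define $\vartheta_i^\sharp$ as in (16), with $(T_{\sim i},Y_{\Omega\setminus\{i\}})$ in place of $T_{\sim i}$. Let $f_i$ be the map on probabilities that multiplies the odds by $(1-sT_iV_i)/(1+sT_iV_i)$. For $i\notin\Omega$,
$$P(Y_i\ne V_i|\bar U,T,Y_\Omega)=f_i(\vartheta_i^\sharp),$$
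while the corresponding probability under $P_*$ is $f_i(\theta)$.

The law of $T$ given $(X,Y,\bar U)$ is the same product kernel as under $P_*$. Adjoining $T$ to $Y$ therefore leaves $D_Y$ unchanged. The chain rule, followed by superadditivity of divergence against a product law, yields
$$
\begin{aligned}
D_Y&\ge\mathbf E\log\frac{P(Y|T,\bar U)}{\prod_iP_*(Y_i|T_i,V_i)}\\
&\ge\mathbf E\sum_{i\in\Omega}D(\vartheta_i\|\theta)+\mathbf E\sum_{i\notin\Omega}D\big(f_i(\vartheta_i^\sharp)\,\big\|\,f_i(\theta)\big).
\end{aligned}
$$
The maps $f_i$ fix $0$ and are uniformly bi-Lipschitz. From (23), (24) and $1/\log(1/\theta)\lesssim\lambda$, we obtain
$$\sum_i\mathbf E D(\vartheta_i\|\theta)\lesssim D_Y,\qquad \mathbf E\sum_{i\notin\Omega}(\vartheta_i^\sharp-\theta)^2\lesssim\lambda D_Y.\tag{25}$$

*A conditional copy.* Draw $\Omega'$ from the law of $\Omega$ given $Y$. Then draw $T'$ from the law of $T$ given $(\bar U,\Omega,Y_\Omega)$, evaluated at $(\bar U,\Omega',Y_{\Omega'})$. The triples $(\bar U,T',Y_{\Omega'})$ and $(\bar U,T,Y_\Omega)$ have the same law.

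Apply (21) with $L'=T'$, and keep only the contributions with $i\in\Omega'$ on the left. By (24),
$$2(1-s)\sum_i\|\vartheta_i-\bar\vartheta_i\|^2\le\mu\big[I(\Omega;Y|\bar U)+I(T;Y_\Omega|\Omega,\bar U)\big].\tag{26}$$

Given $T_{\sim i}$ and $\Omega$, the mean of $Y_i$ has absolute value at most $|q_i|$, and $Y_i$ is independent of $Y_{<i}$. Therefore
$$I(\Omega;Y|\bar U)\le I(\Omega;Y)\le\sum_i\big[\log2-H(Y_i|T_{\sim i},\Omega)\big]\le Q .$$

For $i\notin\Omega$, the mean of $T_i$ given $(\bar U,\Omega,Y_\Omega,T_{\sim i})$ is $a'q_i\boxplus s(1-2\vartheta_i^\sharp)V_i$. Bound $H(T|\Omega,\bar U)$ above by the cross-entropy against independent signs of means $s\nu V_i$. Bound $H(T|\Omega,Y_\Omega,\bar U)$ below by conditioning each $T_i$ on $T_{\sim i}$. With (11) and (25), this gives
$$I(T;Y_\Omega|\Omega,\bar U)\le\mathbf E\sum_{i\notin\Omega}d\big(a'q_i\boxplus s(1-2\vartheta_i^\sharp)V_i\,\big\|\,s\nu V_i\big)\lesssim Q+\lambda D_Y .$$
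Thus (26) gives the required bound on $\sum_i\|\vartheta_i-\bar\vartheta_i\|^2$.

*The bound on $F$.* Take $\theta$ so small that $\theta\le\mu$ and $\sqrt\theta\le\mu\lambda$. If $\vartheta_i\le2\mu$, then (23) gives $(\vartheta_i-\theta)^2\lesssim\mu\lambda D(\vartheta_i\|\theta)$. If $\vartheta_i>2\mu$, then (22) gives $(\vartheta_i-\theta)^2\le4(\vartheta_i-\bar\vartheta_i)^2$. Sum over $i$, and use (25) and the bound just proved. $\square$

## Appendix B: The Cost of the Label

### A. Proof of Proposition 9

Given $U$, the chain $L\to M\to X\to Z$ is Markov, so
$$G=I(L;M|U)-I(L;Z|U)-I(L;M|X,U).$$
Put $N_i=(U,O_i)$. Given $X$, the sequence $Z$ is independent of everything else. Hence
$$I(L;M|X,U)=\sum_iI(L;M_i|X,N_i).\tag{27}$$
The $i$th term is at most $I(L;M_i|X_i,N_i)+I(X_{\sim i};M_i|X_i,\bar U,O_i)$. The second of these is $\lesssim\|\vartheta_i-\theta\|^2$, by Lemma 11(a), (11) and the bound $|a'X_i\boxplus\sigma V_i|\le a'\boxplus s^2<1$. Applying (13) and the chain rule, we get
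$$G\ge\sum_i\big[I(L;X_i|N_i)-I(L;Z_i|N_i)-I(L;X_i|M_i,N_i)\big]-c'F.\tag{28}$$

Eve's BSC is a degraded version of an erasure channel that passes its input with probability $b$. Thus $I(L;Z_i|N_i)\le b\,I(L;X_i|N_i)$. Since $P_*(x|m,v)=P_*(x|m)$, Lemma 11(a) and (11) give
$$I(L;X_i|M_i,N_i)\le\mathbf E\log\frac{P(X_i,M_i|\bar U,O_i)}{P_*(X_i,M_i|V_i)}\lesssim\|\alpha_i\|^2+\|\vartheta_i-\theta\|^2 .$$
So (28) and Lemma 11(b) imply $\sum_iI(L;X_i|N_i)\lesssim G+\Sigma$. By (11),
$$a^2\nu^2\operatorname{mmse}(V_i|N_i)\le\big\|a\nu V_i-\mathbf E[X_i|N_i]\big\|^2\le2\|\alpha_i\|^2+4I(L;X_i|N_i).$$
This proves $\mathcal E\lesssim G+\Sigma$.

Finally, the $i$th term of (27) is at most
$$\mathbf E\,d\big(\mathbf E[M_i|X,\bar U,O_i]\,\big\|\,a'X_i\boxplus\sigma\mathbf E[V_i|N_i]\big)\lesssim\|\vartheta_i-\theta\|^2+\operatorname{mmse}(V_i|N_i).$$
Hence $I(L;M|X,U)\lesssim F+\mathcal E\lesssim G+\Sigma$. $\square$

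### B. Proof of Proposition 10

We construct a competitor in (15). Pass $V$ through an independent memoryless BSC to obtain $V'$, with $\mathbf E[V'_i|V_i]=sV_i$. Obtain $V''$ by erasing each symbol of $V'$ independently with probability $1-s$.

Given $(U,M)$, the sequence $V$ is independent of $Z$. Therefore $\sum_i\operatorname{mmse}(V_i|U,M)\le\mathcal E$, and
$$I(V';Y|M,U)\le I(V';V|M,U)\le\sum_i\mathbf E\,d\big(sV_i\,\big\|\,s\mathbf E[V_i|U,M]\big)\lesssim\mathcal E.\tag{29}$$

We next show that $(U,V')$ predicts $V$ well. The chain rule and (11) give
$$
\begin{aligned}
I(V;V'|U)-I(V;V''|U)&\ge(1-s)\sum_iI(V_i;V'_i|V'_{\sim i},U)\\
&\gtrsim\sum_i\operatorname{mmse}(V_i|U,V').
\end{aligned}\tag{30}
$$
For the first term on the left, (29) and data processing give
$$I(V;V'|U)\le I(M;V'|U)+I(V;V'|M,U)\le I(L;M|U)+c'\mathcal E.\tag{31}$$

For the second term, put
$$N'_i=(U,M_{<i},V''_{>i}),\qquad v_i=\mathbf E[V_i|N'_i],\qquad \zeta_i=\mathbf E[M_i|\bar U,M_{<i}]-\sigma V_i .$$
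Given $\bar U$, the sequence $V''$ is independent of $M$. Apply (13) with $V''$ in place of $Z$:
$$
\begin{aligned}
I(L;M|U)-I(V;V''|U)&=\sum_i\big[I(L;M_i|N'_i)-sI(L;V'_i|N'_i)\big]\\
&\le\sum_i\mathbf E\big[d(\sigma V_i+\zeta_i\|\sigma v_i)-s\,d(sV_i\|sv_i)\big].
\end{aligned}
$$
Let $\omega=s\nu\le s$, so that $\sigma=\omega s$. If $|\zeta_i|\le1-\omega$, joint convexity gives
$$d(\sigma V_i+\zeta_i\|\sigma v_i)\le\omega\,d(sV_i\|sv_i)+(1-\omega)\,d\Big(\frac{\zeta_i}{1-\omega}\Big)\le s\,d(sV_i\|sv_i)+\frac{\zeta_i^2}{1-s}.$$
Otherwise the left side is at most $\log\frac2{1-s^2}\lesssim\zeta_i^2$. By Jensen's inequality and Lemma 11(b), $\sum_i\|\zeta_i\|^2\le2D_M\lesssim\Sigma$. Therefore
$$I(V;V''|U)\ge I(L;M|U)-c'\Sigma.\tag{32}$$
Together, (30)–(32) give $\sum_i\operatorname{mmse}(V_i|U,V')\lesssim\mathcal E+\Sigma$.

Now estimate $Y_i$ by $\nu\mathbf E[V_i|U,V']$. Since $\mathbf E[Y_i|\bar U,V']=(1-2\bar\vartheta_i)V_i$, orthogonality gives
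$$\operatorname{mmse}(Y_i|U,V')\le\operatorname{mmse}(Y_i|\bar U)+8\|\bar\vartheta_i-\theta\|^2+2\operatorname{mmse}(V_i|U,V').$$
By Proposition 8, $\sum_i\|\bar\vartheta_i-\theta\|^2\lesssim\Sigma$. Combining these bounds with (29),
$$\Phi(V')\le\sum_i\operatorname{mmse}(Y_i|\bar U)+c'(\mathcal E+\Sigma).$$
The variable $V'$ is generated from $(U,Y)$, so $\Phi(L)\le\Phi(V')$. Cancelling the common sum proves the proposition. $\square$
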